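\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\boldsymbol{\kappa}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cu}{C_{\textnormal{up}}}
\newcommand{\Cd}{C_{\textnormal{down}}}

\begin{document}

\title{A Short Proof of the Load Bounds for Multi-Server Secure Aggregation with Unreliable Links}
\author{Claude}
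\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-server federated learning, $E$ clients obtain the sum of their gradients through $H$ servers, although each client may lose $s$ links and $T_h<H-2s$ servers may collude. Liang, Li, Ding and Wu bounded the optimal uplink and downlink communication loads of this task. We give a short proof of their theorem that uses only counting and polynomial interpolation. The lower bounds assume that server privacy holds conditionally on the other clients' data and randomness. The original proof uses this condition without stating it, and we show that both lower bounds fail without it. The upper bounds assume, as the original construction does, a large enough field and a gradient that splits into equal blocks. Under the same assumptions, the argument also shows that the optimal downlink load is exactly $(H-s)/(H-2s-T_h)$ when $E>H-s$.
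\end{abstract}

\begin{IEEEkeywords}
Secure aggregation, federated learning, straggling links, ramp secret sharing
\end{IEEEkeywords}

\section{Introduction}

Federated learning \cite{mcmahan} trains a model on data that stay with their owners. In each round the clients compute local gradients, and only the sum of these gradients is needed. An individual gradient can reveal the data behind it, so secure aggregation \cite{bonawitz} is used to compute the sum while hiding its terms. Spreading this computation over several servers protects it against failures. It also creates a difficulty: when links fail, different servers hear from different clients, and their partial sums no longer fit together.

Prakash \emph{et al.} \cite{prakash} studied this difficulty without privacy constraints, and trade-offs between the two communication loads were later obtained from pyramid codes \cite{pyramid} and layered MDS codes \cite{layered}. Liang, Li, Ding and Wu \cite{liang} added privacy against colluding servers and colluding clients. Their main theorem bounds both optimal loads from both sides. Its upper bounds come from Lagrange Coding with Mask (LCM), which replicates Lagrange-coded shares \cite{lcc} within groups of servers and uses a balls-and-bins argument to find clients whose shares can be added. Its lower bounds and its privacy claims are proved by long chains of information inequalities, with an auxiliary lemma on the entropy of a random set of coordinates. Lu \emph{et al.} \cite{lu} subsequently found the optimal rates of a different model, in which the helpers can communicate with one another.\footnote{A journal sequel \cite{sequel} to \cite{liang} was not available to us. All comparisons in this paper are with \cite{liang}.}

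In this paper we reprove the main theorem of \cite{liang} without manipulating entropies, grouping servers or sorting clients by their failed links. Our contributions are as follows.
\begin{itemize}
\item We derive both lower bounds from one counting lemma. The count is the classical one for ramp secret sharing \cite{blakley}, \cite[Lemma~2.1]{stinson}, which Huang \emph{et al.} \cite{huang} applied to decoding bandwidth. We observe that it applies to both directions of the network once all clients but one are frozen. We also state the privacy condition that this step needs, both here and in \cite{liang}, and show that it cannot be dropped.
\item We derive the upper bounds from one degree count, for large enough fields and suitably divisible gradient lengths. As in LCM, the clients use pairwise masks \cite{bonawitz} and packed secret sharing \cite{franklin,lcc}. The servers then multiply each client's polynomial by a weight that vanishes wherever its share was lost, after which all clients can be added at once. The weights are those that Jahani-Nezhad and Maddah-Ali \cite{jahani} apply to uncoded gradients. Closely related ideas for secret-shared data are the null-shapers and periodically reused evaluation points of Jia and Jafar \cite{jia}, and the compression of Shamir shares by Fosli \emph{et al.} \cite{fosli}.
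\item Under the same assumptions, these two arguments close the gap between the downlink bounds of \cite{liang} when $E>H-s$.
\end{itemize}
The citations above are for credit only. Every step is proved below.

\section{Problem Setup}

\subsection{Federated Learning with Multiple Servers}
Write $[n]=\{1,\dots,n\}$. There are $E\ge2$ clients and $H$ servers. Client $t$ holds a gradient $\bg_t\in\F^p$, where $\F$ is a finite field, and every client wants $\bg_D=\sum_t\bg_t$. The gradients are independent and uniform. Client $t$ also holds a discrete random variable $\br_t$. The tuple $(\br_1,\dots,\br_E)$ is independent of the gradients, but its entries may contain shared keys, as they do in LCM. We write
\[
\xi_t=(\bg_{t'},\br_{t'})_{t'\ne t}
\]
for everything held by the clients other than $t$.

\subsection{Network Model}
Client $t$ sends Server $j$ a message $\bc_{t,j}\in\F^{q_t^j}$, which is a function of $(\bg_t,\br_t)$ alone. A \emph{straggling pattern} is a tuple $m=(\cS_1,\dots,\cS_E)$ of subsets of $[H]$ with $|\cS_t|\ge H-s$. Here $\cS_t$ is the set of servers whose link to Client $t$ works, and $1\le s<H/2$ as in \cite{liang}.

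Server $j$ receives $\bu^j=(\bc_{t,j})_{t:\,j\in\cS_t}$. If $j\in\cS_i$, it sends Client $i$ a reply $W_i^j\in\F^{d_i^j}$, which is a function of $\bu^j$. This function and the length $d_i^j$ may depend on $m$. A protocol is \emph{$s$-resilient} if, for every $m$ and $i$, the replies $(W_i^j)_{j\in\cS_i}$ determine $\bg_D$.

\subsection{Privacy Leakage}
A set $\cT$ of servers sees $\bu^{\cT}=(\bu^j)_{j\in\cT}$. The view $\mathtt{VIEW}_{\cC}$ of a set $\cC$ of clients consists of $(\bg_i,\br_i)_{i\in\cC}$ and all $\bu^j$ with $j\in\bigcup_{i\in\cC}\cS_i$.

\begin{Definition}\label{def:private}
A protocol is $(T_h,T_c)$-private if, for every pattern, every client $t$, and all $|\cT|\le T_h$ and $|\cC|\le T_c$,
\begin{align}
I(\bg_1,\dots,\bg_E;\bu^{\cT})&=0,\label{eq:server}\\
I(\bg_t;\bu^{\cT}\mid\xi_t)&=0,\label{eq:cond}\\
I\big((\bg_i)_{i\notin\cC};\mathtt{VIEW}_{\cC}\mid(\bg_i)_{i\in\cC},\bg_D\big)&=0.\label{eq:client}
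\end{align}
\end{Definition}

\begin{Remark}\label{rem:model}
The definition in \cite{liang} lists only \eqref{eq:server} and \eqref{eq:client}. However, the converse there uses exactly \eqref{eq:cond}, at the step marked $(d)$ that appeals to privacy, and attributes it to \eqref{eq:server}. With shared keys, \eqref{eq:server} does not imply \eqref{eq:cond}. Appendix~\ref{app:model} shows that both lower bounds are false if \eqref{eq:cond} is omitted, and that forbidding shared keys makes the upper bounds false. We therefore state \eqref{eq:cond} explicitly. It is the only privacy condition that our converse uses, and our scheme satisfies all three.
\end{Remark}

\subsection{Problem Formulation}
The loads of a protocol are
\[
\Cu=\max_t\frac1p\sum_{j\in[H]}q_t^j,\qquad
\Cd(m)=\max_i\frac1p\sum_{j\in\cS_i}d_i^j .
\]
The optimal loads are
\[
\Cu^*=\inf\Cu,\qquad \Cd^*=\max_m\,\inf\Cd(m),
\]
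where both infima are over $s$-resilient, $(T_h,T_c)$-private protocols. Our lower bounds use only patterns with exactly $s$ failed links per client, so the maximum may be restricted to those. Throughout, we assume
\[
k\triangleq H-2s-T_h\ge1 .
\]

\section{Main Results}

The following lemma contains the whole converse.

\begin{lemma}\label{lem:count}
Consider an $s$-resilient protocol satisfying \eqref{eq:cond}, any pattern, and two clients $i\ne t$. If $\cK$ is obtained from $\cS_i\cap\cS_t$ by deleting at most $T_h$ servers, then
\[
\sum_{j\in\cK}d_i^j\ge p\qquad\text{and}\qquad\sum_{j\in\cK}q_t^j\ge p .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The next lemma describes our scheme, which uses $N$ of the servers and two block lengths $a$ and $b$.

\begin{lemma}\label{lem:scheme}
Let $|\F|\ge H+k$ and $N\le H$, and let $a,b$ be positive divisors of $p$ with
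\begin{equation}\label{eq:ab}
a+b\le N-2s-T_h+1 .
\end{equation}
There is an $s$-resilient protocol, $(T_h,T_c)$-private for every $T_c$, such that $\Cu=N/a$ and, for every $m$,
\begin{equation}\label{eq:loads}
\Cd(m)\le\min\Big\{\frac{N-s}{b},\ (E-1)\frac{a+T_h}{a}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Section~\ref{sec:scheme} gives the protocol and its loads. Appendix~\ref{app:security} verifies privacy.
\end{proof}

We can now state the theorem of Liang \emph{et al.}

\begin{theorem}[{\cite[Theorem 1]{liang}}]\label{thm:main}
With privacy as in Definition~\ref{def:private},
\begin{equation}\label{eq:lower}
\Cu^*\ge\frac{H}{H-2s-T_h},\qquad \Cd^*\ge\frac{H-2s}{H-2s-T_h}.
\end{equation}
Let $v$ be a positive integer, put $n=\lfloor H/v\rfloor$ and $\rho=n-\lfloor 2s/v\rfloor$, and suppose that $\rho-T_h\ge1$. Set
\[
B=\binom{n-\max\{s-n(v-1),0\}}{\rho}.
\]
If $|\F|\ge H+k$ and $\rho-T_h$ divides $p$, then
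\begin{align}
\Cu^*&\le\frac{nv}{\rho-T_h},\label{eq:up}\\
\Cd^*&\le\frac{\rho}{\rho-T_h}\Big(E-1-\Big\lceil\frac{E-1}{B}\Big\rceil+v\Big).\label{eq:down}
\end{align}
Moreover, a single protocol meets both upper bounds on every pattern.
\end{theorem}
\begin{proof}
Appendix~\ref{app:converse} deduces \eqref{eq:lower} from Lemma~\ref{lem:count}. Section~\ref{sec:parameters} deduces the rest from Lemma~\ref{lem:scheme}.
\end{proof}

\begin{Remark}
The statement in \cite{liang} misprints the factor $v-1$ in $B$, and we follow its Section~IV. It also leaves the conditions on $p$ and $\F$ implicit. LCM needs the same divisibility as we do. It needs $|\F|\ge n+\rho$, which implies our condition when $v=1$ but is milder for larger $v$. Any finite field can be used in our scheme by working in an extension of degree $e$ with $|\F|^e\ge H+k$. The loads are unchanged, provided that $e(\rho-T_h)$ divides $p$.
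\end{Remark}

The two lemmas also give the following sharper conclusion.

\begin{corollary}\label{cor:exact}
With privacy as in Definition~\ref{def:private}, suppose that $|\F|\ge H+k$ and that $k$ divides $p$. Then
\[
\Cu^*=\frac{H}{H-2s-T_h},\qquad \Cd^*\le\frac{H-s}{H-2s-T_h},
\]
and the second relation is an equality if $E>H-s$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The uplink value is already in \cite{liang}. The two optima are attained by different choices of $(a,b)$, and we do not claim that one protocol attains both.

\section{Secure Aggregation Scheme}

\subsection{Masked Shares with Vanishing Weights}\label{sec:scheme}
Only the servers in $[N]$ are used. Choose distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_k$ of $\F$, and extend the $\beta_l$ periodically by $\beta_{l+k}=\beta_l$. Cut $[p]$ into consecutive intervals in two ways: into \emph{upload blocks} of length $a$, and into \emph{download blocks} of length $b$. By \eqref{eq:ab} we have $a,b\le k$, so the points $\beta_l$ within any block are distinct.

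\textbf{Encoding at the clients:} Each pair $t<t'$ shares an independent uniform key $\bk_{tt'}\in\F^p$, and we put $\bk_{t't}=-\bk_{tt'}$. Client $t$ computes
\[
\by_t=\bg_t+\sum_{t'\ne t}\bk_{tt'},\qquad\text{so that}\quad\sum_t\by_t=\bg_D .
\]
For each upload block $\cI$, let $L_{t,\cI}$ be the polynomial of degree less than $a$ with $L_{t,\cI}(\beta_l)=y_{t,l}$ for $l\in\cI$. The client privately draws an independent uniform polynomial $Z_{t,\cI}$ of degree less than $T_h$ and forms
\begin{equation}\label{eq:share}
f_{t,\cI}(x)=L_{t,\cI}(x)+Z_{t,\cI}(x)\prod_{l\in\cI}(x-\beta_l),
\end{equation}
which has degree less than $a+T_h$. It sends the share $f_{t,\cI}(\alpha_j)$ to each Server $j\in[N]$. Thus $\Cu=N/a$.

\textbf{Aggregation:} Fix a receiving Client $i$ and a set $\cR\subseteq\cS_i\cap[N]$ of $N-s$ servers. For a download block $\cJ$, a coordinate $l\in\cJ$ and a client $t$, define the weight
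\[
w_{t,l}(x)=\prod_{l'\in\cJ\setminus\{l\}}\frac{x-\beta_{l'}}{\beta_l-\beta_{l'}}\ \prod_{j\in\cR\setminus\cS_t}\frac{x-\alpha_j}{\beta_l-\alpha_j}.
\]
With $\cI(l)$ denoting the upload block that contains $l$, put
\[
F_{\cJ}(x)=\sum_{t\in[E]}\sum_{l\in\cJ}w_{t,l}(x)\,f_{t,\cI(l)}(x).
\]
Each Server $j\in\cR$ can compute $F_{\cJ}(\alpha_j)$, because every share that it missed has weight zero. It sends this one symbol. By \eqref{eq:ab},
\[
\deg F_{\cJ}\le(b-1+s)+(a+T_h-1)<N-s,
\]
so Client $i$ can interpolate $F_{\cJ}$. For $l\in\cJ$, the value $F_{\cJ}(\beta_l)=\sum_t y_{t,l}$ is coordinate $l$ of $\bg_D$. The downlink load is $(N-s)/b$.

When there are few clients, plain forwarding may be cheaper. For each $t\ne i$, the set $\cS_i\cap\cS_t\cap[N]$ has at least $N-2s\ge a+T_h$ servers. Let $a+T_h$ of them forward the shares of Client $t$, and for one such $t$ let them first add the shares of Client $i$. Interpolation gives $E-1$ vectors whose sum is $\bg_D$, at load $(E-1)(a+T_h)/a$. The cheaper of the two rules gives \eqref{eq:loads}.

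Both rules depend only on which clients reached the servers in $\cS_i$. This is the information reported to Client $i$ in \cite{liang}.

\textbf{Example 1.} Take $N=H=6$, $s=T_h=1$ and $p=a=b=2$. Client $t$ uploads six values of one polynomial $f_t$ of degree at most two. Suppose that the receiver has lost Server $6$. If Client $t$ has lost Server $j\le5$, then $f_t$ is multiplied by
\[
w_{t,1}(x)+w_{t,2}(x)=1-\frac{(x-\beta_1)(x-\beta_2)}{(\alpha_j-\beta_1)(\alpha_j-\beta_2)},
\]
and otherwise by $1$. The sum of the products has degree at most four, so five replies determine it. The loads are $(3,5/2)$ for any number of clients. For comparison, \eqref{eq:up} and \eqref{eq:down} with $v=3$ give $(6,6)$.

\subsection{Choice of Parameters}\label{sec:parameters}
To prove the upper bounds of Theorem~\ref{thm:main}, apply Lemma~\ref{lem:scheme} with $N=nv$ and $a=\rho-T_h$. The uplink load is then the right side of \eqref{eq:up}. We choose $b$ so that \eqref{eq:ab} holds and $(N-s)/b\le\rho vB/a$.
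\begin{itemize}
\item If $v=1$, take $b=1$. Then \eqref{eq:ab} is an equality, and $N-s\le\binom{H-s}{H-2s}=B\le\rho B/a$.\footnote{This is the only use of $s\ge1$ in the proof of Theorem~\ref{thm:main}. If $s=0$ and $v=1$, the servers can simply add their shares, at the required load $H/k$.}
\item If $v\ge2$, take $b=a$. From $2s\le v\lfloor2s/v\rfloor+v-1$ we get $N-2s\ge v(\rho-1)+1\ge2\rho-1$, which implies \eqref{eq:ab}. Also $s<N/2\le n(v-1)$, so $B=\binom n\rho\ge n/\rho$ and $N\le\rho vB$.
\end{itemize}
Hence \eqref{eq:loads} gives $\Cd(m)\le\rho z/a$ with $z=\min\{vB,E-1\}$. The function $x-\lceil x/B\rceil$ is nondecreasing on the integers, so
\[
z\le z-\Big\lceil\frac zB\Big\rceil+v\le E-1-\Big\lceil\frac{E-1}{B}\Big\rceil+v .
\]
This proves \eqref{eq:down} for the same protocol.

\section{Conclusion}
We reproved the load bounds of \cite{liang} from a counting lemma and a degree bound, after making explicit the privacy condition on which the lower bounds rest. Under the assumptions of Corollary~\ref{cor:exact}, the same tools determine the optimal downlink load for $E>H-s$. We have not determined that load for all smaller $E$, or the full region of simultaneously achievable loads.

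\appendix

\subsection{Converse Proof}\label{app:converse}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $\cT$ be the set of deleted servers, and condition on a value of $(\xi_t,\bu^{\cT})$ that has positive probability. The gradient $\bg_t$ is independent of $\xi_t$, so by \eqref{eq:cond} it still takes all $|\F|^p$ values.

Every server in $\cS_i\setminus\cK$ either lies in $\cT$ or heard nothing from Client $t$, so its reply is now constant. Hence $(W_i^j)_{j\in\cK}$ determines $\bg_D$, and with it $\bg_t$. These replies are in turn determined by $(\bc_{t,j})_{j\in\cK}$. Each of the two tuples therefore takes at least $|\F|^p$ values, and so has at least $p$ symbols.
\end{proof}

To deduce \eqref{eq:lower}, note that if every $k$ of $M\ge k$ numbers sum to at least $p$, then by averaging all $M$ sum to at least $Mp/k$.

\emph{Uplink.} Any $H-2s$ servers form $\cS_1\cap\cS_2$ in some pattern: let Clients $1$ and $2$ lose disjoint halves of the other $2s$. So any $k$ servers can serve as $\cK$ in Lemma~\ref{lem:count}. The lengths $q_2^j$ do not depend on the pattern, and hence $\sum_jq_2^j\ge Hp/k$.

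\emph{Downlink.} Fix one pattern with $|\cS_1\cap\cS_2|=H-2s$. Any $k$ of these servers can serve as $\cK$. On this pattern, every protocol therefore has $\sum_{j\in\cS_1}d_1^j\ge(H-2s)p/k$.

\subsection{Proof of Security}\label{app:security}

\emph{Servers.} The values of $Z_{t,\cI}$ at any $T_h$ or fewer distinct points are independent and uniform, and the product in \eqref{eq:share} is nonzero at every $\alpha_j$. So the shares that Client $t$ addresses to $\cT$ are jointly uniform, even given all gradients, all keys and the polynomials $Z$ of the other clients. This gives \eqref{eq:cond}, since the other messages to $\cT$ are functions of $\xi_t$. Applied to each client in turn, it gives \eqref{eq:server}.

\emph{Clients.} We may assume that there is a client $h\notin\cC$. Let $(\bg_t)$ and $(\bg'_t)$ be two values of the gradients that agree on $\cC$ and have the same sum. For each $t\notin\cC\cup\{h\}$, add $\bg_t-\bg'_t$ to the key $\bk_{th}=-\bk_{ht}$. This shift preserves the distribution of the keys and changes no key held by $\cC$.

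The gradients $(\bg'_t)$ with the shifted keys produce the same $\by_t$ as the gradients $(\bg_t)$ with the original keys. For $t\ne h$ this holds by construction, and for $t=h$ because the sums agree. With the same polynomials $Z$, all uploaded messages then coincide. Thus $\mathtt{VIEW}_{\cC}$ has the same distribution in both cases, which is \eqref{eq:client}.

\subsection{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

Lemma~\ref{lem:scheme} with $N=H$ and $(a,b)=(k,1)$ gives $\Cu=H/k$, which matches \eqref{eq:lower}. With $(a,b)=(1,k)$ it gives $\Cd^*\le(H-s)/k$.

Now let $E>H-s$. Take $|\cS_1|=H-s$ and arrange $\cS_1$ on a cycle. Assign each of the $H-s$ arcs of length $H-2s$ to its own client $t\ne1$, and let that client lose the other $s$ servers of $\cS_1$. By Lemma~\ref{lem:count}, $\sum_{j\in\cK}d_1^j\ge p$ for every arc $\cK$ of length $k$. Each server lies on $k$ of these $H-s$ arcs, so $k\sum_{j\in\cS_1}d_1^j\ge(H-s)p$.

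\subsection{Proof of Remark~\ref{rem:model}}\label{app:model}

This subsection is not needed for Theorem~\ref{thm:main}. We first give a protocol that satisfies \eqref{eq:server} and \eqref{eq:client} but violates both bounds in \eqref{eq:lower}. Take $H=15$, $s=5$, $T_h=4$, $E\in\{2,3\}$, $p=30$ and $|\F|\ge21$. The two bounds are then $15$ and $5$.

Give all clients one more uniform key $\bk_0\in\F^p$. For $E=2$ this is just another pairwise key. Form the $\by_t$ as in Section~\ref{sec:scheme}, but add $\bk_0$ to $\by_1$. Each client uploads its $\by_t$ with a $[15,5]$ Reed--Solomon code. It also uploads shares of $\bk_0$, formed as in \eqref{eq:share} with blocks of length $6$, six distinct points $\beta_l$ and its own polynomials $Z$. Any ten servers' shares determine $\bk_0$.

Client $i$ downloads each $\by_t$ from five servers in $\cS_i\cap\cS_t$, and its own shares of $\bk_0$ from ten servers in $\cS_i$. These replies determine $\bg_D=\sum_t\by_t-\bk_0$. The loads are
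\[
\Cu=\frac{15}{5}+\frac{15}{6}<15,\qquad \Cd(m)=E+\frac{10}{6}<5 .
\]
Whatever the gradients are, the keys $\bk_0,\bk_{12},\dots,\bk_{1E}$ make $(\by_1,\dots,\by_E)$ uniform. The shares of $\bk_0$ at four servers are uniform given all gradients and keys. Hence \eqref{eq:server} holds. The shift argument of Appendix~\ref{app:security}, with $\bk_0$ fixed, proves \eqref{eq:client}.

Finally, suppose that shared keys are forbidden, so that the $\br_t$ are independent. By resiliency, $\bg_t$ is a function of $\xi_t$ and $(\bc_{t,j})_{j\in\cS_i\cap\cS_t}$ for any $i\ne t$. Now $\xi_t$ is independent of $(\bg_t,\br_t)$, so these messages alone determine $\bg_t$. They belong to the view of Client $i$. Thus no resilient protocol satisfies \eqref{eq:client} when $E\ge3$ and $T_c\ge1$.

\end{document}
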